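\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\LPif}{\ensuremath{\mathrm{LPQ}^{\supset,\mathsf{F}}}}
\newcommand{\FOCL}{\ensuremath{\mathrm{FOCL}}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\vt}{\mathsf{t}}
\newcommand{\vb}{\mathsf{b}}
\newcommand{\vf}{\mathsf{f}}
\newcommand{\TS}{\overline{\Sigma}}
\newcommand{\tr}[1]{[\![#1]\!]}
\newcommand{\vL}{\vdash_{\mathrm{L}}}
\newcommand{\vC}{\vdash_{\mathrm{C}}}
\newcommand{\eqv}{\mathrel{{\dashv}{\vdash}}}
\newcommand{\Rule}[3]{\mbox{#1}\;\;\dfrac{#2}{#3}}

\title{Embedding a Paraconsistent Logic into Classical Logic:
       A Proof by Substitution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Embedding a Paraconsistent Logic into Classical Logic}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The subject of this paper is Middelburg's theorem that a sequent has a
natural deduction proof in the paraconsistent first-order logic \LPif\
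iff its translation has one in classical logic.
A short syntactic proof is given, for arbitrary signatures with function
symbols and equality.
The original proof of the hard direction rests on a completeness theorem
for \LPif.
Here, a single substitution for atomic formulas is applied to the lines
of the classical proof.
Neither models nor cut elimination are used.
Soundness and completeness of the proof system of \LPif\ for finite
sequents then follow from their classical counterparts.
\end{abstract}

\section{Introduction}
\label{sect-intro}

Classical logic lets a contradiction entail everything, and the logics
that do not are called paraconsistent.
Priest's LPQ~\cite{Pri79} is a first-order logic of this kind.
Adding a suitable implication and a falsity constant to it gives \LPif,
which agrees with $\mathrm{CLuNs}$~\cite{BC04} and first-order
$\mathrm{J}_3$~\cite{DOt85} up to the choice of primitive connectives.

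In~\cite{Mid}, Middelburg gives a natural deduction system for \LPif\
and a translation into classical logic that generalizes a propositional
translation from~\cite{BCK99}.
His embedding theorem~\cite[Theorem~2]{Mid} says that the translation
preserves and reflects provability.
Preservation is an induction on proofs.
Reflection is obtained through a longer chain.
The natural deduction system is shown to be equivalent to a Hilbert
system, the completeness theorem of~\cite{BC04} for that system supplies
a three-valued counter-model, the counter-model is made into a classical
one, and classical soundness is applied.

In this paper, that chain is replaced by one substitution.
The translation uses, for each atomic formula $a$, a new atomic formula
$\overline{a}$.
In a classical proof of a translated sequent, replace
\[
a \;\text{ by }\; \neg(a \supset \F)
\qquad\text{and}\qquad
\overline{a} \;\text{ by }\; \neg(\neg a \supset \F)\;,
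\]
and leave all connectives and quantifiers as they are.
The only classical rule that \LPif\ lacks is explosion, and \LPif\ proves
explosion for all formulas built from these replacements.
So the substituted sequent is provable in \LPif, and its formulas turn
out to be interderivable with the original ones.

The ingredients have a history.
Giving negated atoms new predicate symbols, and reading those symbols
back as negated atoms, is familiar from the work on strong negation that
goes back to Vorob'ev~\cite{Vor52} and Gurevich~\cite{Gur77}.
Syntactic embedding theorems for related logics are due to Kamide and
others, see e.g.~\cite{KS17,Kam22,Pet26}.
They obtain reflection by induction on cut-free proofs, and so depend on
cut elimination for the target calculus.
The operation $\neg(A \supset \F)$ is the connective $\nabla$ of
$\mathrm{J}_3$~\cite{DC70}.
Recovering classical reasoning by letting consistency spread from atomic
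to compound formulas is an idea of da Costa~\cite{Cos74}, developed
in~\cite{CCM07}.
The contribution of this paper is the observation that $\nabla$ and
da Costa's idea together suffice to undo Middelburg's translation on
arbitrary classical proofs.

The paper is organized as follows.
First, the language and the proof systems are recalled
(Sections~\ref{sect-language} and~\ref{sect-proof-system}).
Next, the embedding theorem is proved, without appeal to any result from
the literature (Section~\ref{sect-embedding}).
After that, soundness and completeness are derived from it
(Section~\ref{sect-interpretation}).
Some remarks close the paper (Section~\ref{sect-concl}).

\section{The Language of \LPif}
\label{sect-language}

Throughout, $\Sigma$ is an arbitrary signature, i.e.\ a set of function
and predicate symbols with arities $n \geq 0$.
Terms are built as usual from the function symbols and countably
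infinitely many variables.
The \emph{atomic formulas} are the formulas $P(t_1,\ldots,t_n)$ and
$t_1 = t_2$.
The \emph{formulas} are built from these and the constant $\F$ by means of
$\neg$, $\wedge$, $\vee$, $\supset$, $\forall$, and $\exists$.
The letter $a$ always denotes an atomic formula over $\Sigma$.

Capture-avoiding substitution of $t$ for $x$ in $A$ is written $[x:=t]A$.
As is customary, formulas that differ only in the names of bound
variables are identified.

\section{Proof System of $\LPif(\Sigma)$}
\label{sect-proof-system}

In this section, the proof systems from~\cite{Mid} are recalled and some
routine facts about natural deduction are noted.

\subsection{Rules of inference}

A \emph{sequent} $\Gamma \vdash A$ consists of a finite set of formulas
$\Gamma$ and a formula $A$.
The rules of $\LPif(\Sigma)$ are listed in Table~\ref{table-rules}.
\begin{table}[!t]
\caption{Inference rules of $\LPif(\Sigma)$}
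\label{table-rules}
\centering\small
$\begin{array}{l@{\qquad}l}
\hline\\[-1.5ex]
\multicolumn{2}{l}{\mbox{\emph{Positive rules}}}\\[1ex]
\mbox{I}\;\;\Gamma, A \vdash A &
\Rule{$\F$-E}{\Gamma \vdash \F}{\Gamma \vdash A}\\[2.5ex]
\Rule{$\wedge$-I}{\Gamma \vdash A_1 \quad \Gamma \vdash A_2}
                 {\Gamma \vdash A_1 \wedge A_2} &
\Rule{$\wedge$-E}{\Gamma \vdash A_1 \wedge A_2}{\Gamma \vdash A_i}\\[2.5ex]
\Rule{$\vee$-I}{\Gamma \vdash A_i}{\Gamma \vdash A_1 \vee A_2} &
\Rule{$\vee$-E}{\Gamma \vdash A_1 \vee A_2 \quad \Gamma, A_1 \vdash A_3
                \quad \Gamma, A_2 \vdash A_3}{\Gamma \vdash A_3}\\[2.5ex]
\Rule{$\supset$-I}{\Gamma, A_1 \vdash A_2}{\Gamma \vdash A_1 \supset A_2} &
\Rule{$\supset$-E}{\Gamma \vdash A_1 \supset A_2 \quad \Gamma \vdash A_1}
                  {\Gamma \vdash A_2}\\[2.5ex]
\Rule{$\forall$-I}{\Gamma \vdash A}{\Gamma \vdash \forall x\,A} &
\Rule{$\forall$-E}{\Gamma \vdash \forall x\,A}{\Gamma \vdash [x:=t]A}\\[2.5ex]
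\Rule{$\exists$-I}{\Gamma \vdash [x:=t]A}{\Gamma \vdash \exists x\,A} &
\Rule{$\exists$-E}{\Gamma \vdash \exists x\,A_1 \quad \Gamma, A_1 \vdash A_2}
                  {\Gamma \vdash A_2}\\[2.5ex]
\multicolumn{2}{l}{\mbox{($i = 1,2$; $x$ is not free in $\Gamma$ in
  $\forall$-I, and not free in $\Gamma, A_2$ in $\exists$-E)}}\\[2ex]
\multicolumn{2}{l}{\mbox{\emph{Equality rules}}}\\[1ex]
\mbox{$=$-I}\;\;\Gamma \vdash t = t &
\Rule{$=$-E}{\Gamma \vdash t_1 = t_2 \quad \Gamma \vdash [x:=t_1]A}
            {\Gamma \vdash [x:=t_2]A}\\[3ex]
\multicolumn{2}{l}{\mbox{\emph{Negation axioms}}}\\[1ex]
\mbox{$\mathsf{T}$-I}\;\;\Gamma \vdash \neg\F &
\mbox{EM}\;\;\Gamma \vdash A \vee \neg A\\[2ex]
\multicolumn{2}{l}{\mbox{\emph{M-rules}: from $\Gamma \vdash X$ infer
  $\Gamma \vdash Y$ and conversely, for these pairs $X \,/\, Y$}}\\[1ex]
\neg\neg A \;/\; A &
\neg(A_1 \wedge A_2) \;/\; \neg A_1 \vee \neg A_2\\[.5ex]
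\neg\forall x\,A \;/\; \exists x\,\neg A &
\neg(A_1 \vee A_2) \;/\; \neg A_1 \wedge \neg A_2\\[.5ex]
\neg\exists x\,A \;/\; \forall x\,\neg A &
\neg(A_1 \supset A_2) \;/\; A_1 \wedge \neg A_2\\[1ex]
\hline
\end{array}$
\end{table}
Classical logic $\FOCL(\Sigma)$ has the same language, the same rules,
and one more rule, explosion:
\[
\Rule{C}{\Gamma \vdash A_1 \quad \Gamma \vdash \neg A_1}{\Gamma \vdash A_2}\;.
\]
Provability in \LPif\ and in \FOCL\ is written $\Gamma \vL A$ and
$\Gamma \vC A$, respectively.
The notation $A \eqv B$ means that $A \vL B$ and $B \vL A$.

\subsection{Routine facts}

The following hold in both systems and are used freely.
\begin{itemize}
\item
Assumptions may be added to a provable sequent.
This is shown by induction on the length of proofs.
At $\forall$-I and $\exists$-E, the variable $x$ is first exchanged with
a fresh one throughout the proofs of the premises.
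\item
If $\Gamma \vdash A$ and $\Gamma, A \vdash B$ are provable, then so is
$\Gamma \vdash B$, by $\supset$-I and $\supset$-E.
\item
By their introduction and elimination rules, $\wedge$, $\vee$, $\forall$,
and $\exists$ are monotone, and $\supset$ is antitone on the left and
monotone on the right.
Hence these five operations respect $\eqv$.
\end{itemize}
No replacement of interderivable formulas is ever made under a negation.

\section{Embedding of $\LPif(\Sigma)$ into $\FOCL(\TS)$}
\label{sect-embedding}

First, the translation is recalled.
Next, the substitution that undoes it is introduced.
Then, the embedding theorem is proved.

\subsection{Translation}

The signature $\TS$ extends $\Sigma$ with a new predicate symbol
$\overline{P}$, of the same arity as $P$, for each predicate symbol $P$
of $\Sigma$ and for $P$ the equality symbol.
Replacing the predicate symbol of $a$ by its new companion gives
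$\overline{a}$.
Thus, each atomic formula over $\TS$ is uniquely of the form $a$ or
$\overline{a}$.

The translation from~\cite{Mid} maps each formula $A$ over $\Sigma$ to a
formula $\tr{A}$ over $\TS$.
In Table~\ref{table-translation}, it is arranged as a simultaneous
definition of $\tr{A}$ and $\tr{\neg A}$ by recursion on $A$.
For sets of formulas, $\tr{\Gamma} = \{\tr{A} \mid A \in \Gamma\}$.
\begin{table}[!t]
\caption{The translation}
\label{table-translation}
\centering
\renewcommand{\arraystretch}{1.2}
$\begin{array}{l@{\qquad}l@{\qquad}l}
\hline
A & \tr{A} & \tr{\neg A}\\
\hline
a & a & \neg a \vee \overline{a}\\
\F & \F & \neg\F\\
\neg A_1 & \tr{\neg A_1} & \tr{A_1}\\
A_1 \wedge A_2 & \tr{A_1} \wedge \tr{A_2} & \tr{\neg A_1} \vee \tr{\neg A_2}\\
A_1 \vee A_2 & \tr{A_1} \vee \tr{A_2} & \tr{\neg A_1} \wedge \tr{\neg A_2}\\
A_1 \supset A_2 & \tr{A_1} \supset \tr{A_2} & \tr{A_1} \wedge \tr{\neg A_2}\\
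\forall x\,A_1 & \forall x\,\tr{A_1} & \exists x\,\tr{\neg A_1}\\
\exists x\,A_1 & \exists x\,\tr{A_1} & \forall x\,\tr{\neg A_1}\\
\hline
\end{array}$
\end{table}

\begin{lemma}
\label{lemma-em}
For each formula $A$ over $\Sigma$, $\neg\tr{A} \vC \tr{\neg A}$.
\end{lemma}
\begin{proof}
By induction on $A$.
For $a$ use $\vee$-I, and for $\F$ use I.
For $\neg A_1$, the claim is $\neg\tr{\neg A_1} \vC \tr{A_1}$.
By EM, $\neg\tr{A_1}$ may be assumed.
The induction hypothesis then gives $\tr{\neg A_1}$, and C gives
$\tr{A_1}$.
In the other five cases, an M-rule turns $\neg\tr{A}$ into the formula in
the last column of Table~\ref{table-translation}, but with
$\neg\tr{A_i}$ in place of $\tr{\neg A_i}$.
The induction hypothesis and monotonicity give the claim.
\qed
\end{proof}

\subsection{Substitution}

Let $\nabla A$ abbreviate $\neg(A \supset \F)$.
The M-rules give $\nabla A \eqv A \wedge \neg\F$ and remove the double
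negation in $\neg\nabla A$.
Since $\neg\F$ is an axiom, it follows that
\begin{equation}
\label{eq-nabla}
\nabla A \eqv A
\qquad\text{and}\qquad
\neg\nabla A \eqv A \supset \F\;.
\end{equation}
For each formula $B$ over $\TS$, let $B^\circ$ be the formula over
$\Sigma$ obtained by the simultaneous substitution
\[
a \mapsto \nabla a\;, \qquad\qquad \overline{a} \mapsto \nabla\neg a
\]
for the atomic formulas of $B$.
This map fixes $\F$ and commutes with both quantifiers and with all
connectives, negation included.

\begin{lemma}
\label{lemma-explosion}
For each formula $B$ over $\TS$, $B^\circ, \neg B^\circ \vL \F$.
\end{lemma}
\begin{proof}
Call $D$ \emph{explosive} if $D, \neg D \vL \F$.
The constant $\F$ is explosive, and so is each $\nabla A$,
by~(\ref{eq-nabla}) and $\supset$-E.
It remains to see that a compound $D$ of explosive formulas $D_1$, $D_2$
is explosive.
After an M-rule is applied to $\neg D$, the two assumptions are one of
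\[
\begin{array}{l@{\qquad}l}
\neg D_1,\;\; D_1\,; &
D_1 \wedge D_2,\;\; \neg D_1 \vee \neg D_2\,;\\
\forall x\,D_1,\;\; \exists x\,\neg D_1\,; &
D_1 \vee D_2,\;\; \neg D_1 \wedge \neg D_2\,;\\
\exists x\,D_1,\;\; \forall x\,\neg D_1\,; &
D_1 \supset D_2,\;\; D_1 \wedge \neg D_2\,.
\end{array}
\]
In each case, and in each branch of $\vee$-E, the elimination rules yield
$D_i$ and $\neg D_i$ for some $i$, and hence $\F$.
The use of $\exists$-E is allowed because $x$ is free neither in the two
assumptions nor in $\F$.
\qed
\end{proof}

\begin{lemma}
\label{lemma-back}
For each formula $A$ over $\Sigma$,
$\tr{A}^\circ \eqv A$ and $\tr{\neg A}^\circ \eqv \neg A$.
\end{lemma}
\begin{proof}
By induction on $A$.
By~(\ref{eq-nabla}), $\tr{a}^\circ = \nabla a \eqv a$ and
\[
\tr{\neg a}^\circ \;=\; \neg\nabla a \vee \nabla\neg a
\;\eqv\; (a \supset \F) \vee \neg a \;\eqv\; \neg a\;.
\]
The last step holds because $a \supset \F \vL \neg a$, by EM,
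$\supset$-E, and $\F$-E.
The formulas $\F$ and $\neg\F$ are fixed by both maps.
In the other six cases, apply ${}^\circ$ to the relevant row of
Table~\ref{table-translation} and use the induction hypothesis.
This shows that $\tr{A}^\circ \eqv A$, and that $\tr{\neg A}^\circ$ is
interderivable with the formula that the M-rules pair with $\neg A$.
\qed
\end{proof}

\subsection{Embedding}

\begin{theorem}[Middelburg]
\label{theorem-embedding}
Let $\Gamma \vdash A$ be a sequent over an arbitrary signature $\Sigma$.
It is provable in $\LPif(\Sigma)$ iff $\tr{\Gamma} \vdash \tr{A}$ is
provable in $\FOCL(\TS)$.
\end{theorem}
\begin{proof}
Both $\tr{\cdot}$ and ${}^\circ$ fix $\F$ and commute with $\wedge$,
$\vee$, $\supset$, $\forall$, and $\exists$.
Neither alters the argument terms of atomic formulas or their binding, so
both preserve free variables and commute with $[x:=t]$.
Therefore, both map each instance of a positive rule to an instance of
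the same rule.

For the only if part, apply $\tr{\cdot}$ to each line of a proof in
$\LPif(\Sigma)$.
Equations and $\neg\F$ are fixed, so instances of the equality rules and
of $\mathsf{T}$-I remain such instances.
The premise and the conclusion of an M-rule become the same sequent.
An instance of EM acquires the conclusion $\tr{B} \vee \tr{\neg B}$,
which follows from $\tr{B} \vee \neg\tr{B}$ by Lemma~\ref{lemma-em}.
Hence each translated line is provable in $\FOCL(\TS)$.

For the if part, apply ${}^\circ$ to each line of a proof of
$\tr{\Gamma} \vdash \tr{A}$ in $\FOCL(\TS)$.
Since ${}^\circ$ commutes with $\neg$, instances of the negation axioms
and the M-rules remain such instances.
In an equality rule, the displayed equation acquires a prefix $\nabla$,
which can be added or removed by~(\ref{eq-nabla}).
The premises of an instance of C become $\Delta \vdash B^\circ$ and
$\Delta \vdash \neg B^\circ$ for some $\Delta$ and $B$, and the conclusion
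follows by Lemma~\ref{lemma-explosion} and $\F$-E.
Hence each substituted line is provable in $\LPif(\Sigma)$.
In particular $\tr{\Gamma}^\circ \vL \tr{A}^\circ$, and so
$\Gamma \vL A$ by Lemma~\ref{lemma-back}.
\qed
\end{proof}

\section{Interpretation of Formulas of $\LPif(\Sigma)$}
\label{sect-interpretation}

The completeness theorem~\cite[Theorem~1]{Mid}, on which the original
proof of the embedding depends, is now obtained as a consequence of it.

The truth values are $\vf < \vb < \vt$.
A \emph{three-valued structure} has a non-empty domain and interprets
function symbols as usual.
It interprets predicate symbols and equality by functions into the truth
values, where $d_1 = d_2$ gets the value $\vf$ iff $d_1$ and $d_2$ are
distinct.
Under an assignment, each formula $A$ gets a value $v(A)$ as follows.
The value of $\F$ is $\vf$.
Negation exchanges $\vt$ and $\vf$ and fixes $\vb$.
The operations $\wedge$ and $\forall$ take minima, and $\vee$ and
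$\exists$ take maxima.
Finally, $v(A_1 \supset A_2)$ is $\vt$ if $v(A_1) = \vf$, and is $v(A_2)$
otherwise.
The notation $\Gamma \models A$ means that, in all three-valued
structures and under all assignments, $v(A) \neq \vf$ whenever no member
of $\Gamma$ has the value $\vf$.

One known result is used, the soundness and completeness of classical
natural deduction with equality (see e.g.~\cite{Dal13}): a sequent is
provable iff every classical structure and assignment that satisfy its
assumptions satisfy its conclusion.
This applies to \FOCL, because its rules are classically sound and yield
the usual negation rules.
Indeed, negation elimination is a case of C, and negation introduction
and reductio follow from EM, $\vee$-E, and $\F$-E.

\begin{corollary}
\label{corollary-complete}
For each sequent $\Gamma \vdash A$ over $\Sigma$,
$\Gamma \vL A$ iff $\Gamma \models A$.
\end{corollary}
\begin{proof}
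A classical structure $\mathbf{M}$ for $\TS$ determines a three-valued
structure for $\Sigma$ with the same domain and functions.
On each tuple, $P$ (possibly equality) gets the value $\vf$ if $P$ fails
in $\mathbf{M}$, the value $\vb$ if both $P$ and $\overline{P}$ hold, and
the value $\vt$ otherwise.
Every three-valued structure arises in this way: let $P$ hold where its
value is not $\vf$, and let $\overline{P}$ hold where that value is $\vb$.

For all formulas $B$ over $\Sigma$ and under all assignments,
\[
\tr{B} \text{ holds in } \mathbf{M} \text{ iff } v(B) \neq \vf\;,
\qquad
\tr{\neg B} \text{ holds in } \mathbf{M} \text{ iff } v(B) \neq \vt\;.
\]
For atomic $B$ this holds by construction.
Each further row of Table~\ref{table-translation} states exactly when the
formula concerned has a value other than $\vf$ and when it has a value
other than $\vt$, so the claim follows by induction on $B$.
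Consequently, $\Gamma \models A$ iff $\tr{\Gamma} \vdash \tr{A}$ is
classically valid.
This is the case iff $\tr{\Gamma} \vC \tr{A}$, which by
Theorem~\ref{theorem-embedding} is the case iff $\Gamma \vL A$.
\qed
\end{proof}

\section{Concluding Remarks}
\label{sect-concl}

The embedding theorem has been proved inside the two proof systems that
it mentions.
The only if part is Middelburg's argument, with the case of EM written
out.
In the if part, the Hilbert system, its completeness theorem, the
transformation of structures, and classical soundness have all been
replaced by Lemmas~\ref{lemma-explosion} and~\ref{lemma-back}.

The proof is also effective.
It says how to rewrite a given classical proof of a translated sequent,
line by line, into a proof in \LPif, and the classical proof need not be
in any normal form.

\end{document}
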